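\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tmix}{\tau_{\operatorname{mix}}}

\title{Limits of Ballistic Convergence in Reversible\\ Monte Carlo for Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
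\maketitle

\begin{abstract}
Reversible Markov chain Monte Carlo methods are commonly expected to be diffusive, yet Hit-and-Run is reversible and converges ballistically in certain Gaussian targets. In this paper, we determine how fast an arbitrary reversible sampler can be, given what it may learn about the target in one transition. Consider centered Gaussians on $\R^d$ whose precision matrices have spectrum in $[1/\kappa,1]$, $\kappa\ge2$. With $q$ gradient evaluations per transition, $2\le q\le d/200$, the best worst-case spectral gap is of order $\min(1,q^2d^{-\Theta(1/q)}/\kappa)$. No assumption is made on the form or the length of the moves. If the number $Q\ge1$ of evaluations is random and $d\gtrsim\sqrt\kappa\log\kappa$, the gap is at most of order $\E\min(1,Q^2/\kappa)$ for some target. Ballistic convergence therefore forces a fixed share of the work into transitions that cost of order $\sqrt\kappa$ evaluations. Finally, we consider translation equivariant reversible samplers that see the target only on an adaptively chosen $k$-plane through the current state. Among these, Hit-and-Run on random $k$-planes is optimal up to a factor of two, for every Gaussian target in its worst orientation.
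\end{abstract}

\section{Introduction}

Detailed balance is the standard way to make a Markov chain Monte Carlo method exact. It underlies the Metropolis algorithm, the random-scan Gibbs sampler, the Metropolis-adjusted Langevin algorithm (MALA), Hamiltonian Monte Carlo (HMC), and the No-U-Turn Sampler \cite{HG}. It also has a well-known drawback. If $(X_n)$ is a stationary reversible chain and $f$ is square integrable, then
\begin{equation}\label{eq:type}
\E\bigl(f(X_n)-f(X_0)\bigr)^2\ \le\ n\,\E\bigl(f(X_1)-f(X_0)\bigr)^2\;,
\end{equation}
by the spectral theorem and the inequality $1-s^n\le n(1-s)$ on $[-1,1]$; see \cite{Ball}. For example, in a Gaussian target with standard deviations between $1$ and $\sqrt\kappa$, a reversible chain with steps of unit size needs at least of order $\kappa$ steps to cross the widest direction. This diffusive behavior motivates non-reversible lifts, which can reach the ballistic rate $\kappa^{-1/2}$ \cite{DHN,CLP,EL}.

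The argument presupposes short steps, and its conclusion can fail. Bou-Rabee, Eberle and Oberd\"orster \cite{BEO} determined the convergence rate of Hit-and-Run in Gaussian targets. This sampler is reversible and inspects only one line per transition. Nevertheless, its rate is of order $\kappa^{-1/2}$ for the covariance $\diag(\kappa,1)$, because a rare lucky line permits a global move. The rate drops to $\kappa^{-1}\log\kappa$ for $\diag(\kappa,1,1)$ and to $\kappa^{-1}$ for $\diag(\kappa,1,1,1)$. This raises the question whether the loss is a defect of uniformly random lines. Could a better reversible sampler, which searches adaptively for global moves and perhaps uses gradients, be ballistic in every dimension with cheap transitions?

Existing results do not answer this question. One line of work treats particular algorithms. It includes optimal scaling results \cite{RR,BPRSS} and non-asymptotic bounds for random walk Metropolis \cite{ALPW}, MALA \cite{CLACLR,WSC,LST}, and Metropolized HMC \cite{LST}. A second line optimizes over all reversible chains, but on a known graph that prescribes the admissible moves \cite{BDSX}. A third line bounds the total cost of arbitrary algorithms. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN} showed that sampling a Gaussian in sufficiently high dimension takes of order $\sqrt\kappa\log d$ gradient evaluations, and Zhou and Suzuki \cite{ZS} extended the range of this lower bound. Such bounds apply equally to non-reversible methods, so they cannot exceed the ballistic order. To our knowledge, no diffusive bound was known for the class of all reversible samplers.

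\paragraph{Main result for gradient-based samplers}
Let $\gamma_A=\N(0,A^{-1})$, where the precision matrix $A$ is only known to belong to
\[ \A_\kappa\ =\ \bigl\{A=A^T\in\R^{d\times d}:\ \kappa^{-1}I_d\preceq A\preceq I_d\bigr\}\;,\qquad\kappa\ge2\;. \]
In each transition, a sampler may evaluate the gradient of the potential at $q$ adaptively chosen points and then jump anywhere. We only require that its kernel $\pi_A$ be reversible with respect to $\gamma_A$. For $2\le q\le d/200$ and every $\kappa\ge2$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:main}
c\,\min\Bigl(1,\frac{q^2}{\kappa\,d^{3/q}}\Bigr)\ \le\ \sup_{\text{samplers}}\ \inf_{A\in\A_\kappa}\gap(\pi_A)\ \le\ C\,\min\Bigl(1,\frac{q^2}{\kappa\,d^{1/(5q)}}\Bigr)\;.
\end{equation}
Here and below, $c,C>0$ are absolute constants that may change from line to line. The two sides agree up to a constant once $q\ge\log d$. The upper bound comes with a corresponding lower bound on the mixing time from a warm start.

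Thus two familiar features of MALA are shared by every reversible sampler with a bounded number of evaluations per transition: in high dimension, its worst-case relaxation time is at least linear in $\kappa$, and it grows polynomially in $d$.

Theorem \ref{thm:random} allows a random, state-dependent number $Q$ of evaluations, as in the No-U-Turn Sampler. For $d\gtrsim\sqrt\kappa\log\kappa$, it yields a target with
\[ \gap(\pi_A)\ \le\ C\,\E\min(1,Q^2/\kappa)\;. \]
Rare global moves can therefore still produce ballistic convergence in high dimension, but only if they cost of order $\sqrt\kappa$ evaluations each.

\paragraph{Main result for Hit-and-Run}
We also consider translation equivariant reversible samplers that see the target only on an adaptively chosen $k$-plane through the current state. Theorem \ref{thm:HR} shows that every Gaussian target has a rotation for which the gap of such a sampler is at most twice that of Hit-and-Run on uniformly random $k$-planes. The case $k=1$ shows that the three rates found in \cite{BEO} are limits of the available information. In general, the three regimes are determined by the codimension $d-k$; see Table \ref{tab:results}.

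\begin{table}[t]
\centering
\begin{tabular}{|llll|}
\hline
Information per transition & Range & Optimal gap $\asymp$ & Speed\\
\hline
one $k$-plane & $k=d-1$ & $\kappa^{-1/2}$ & ballistic\\
one $k$-plane & $k=d-2$ & $\kappa^{-1}\log\kappa$ & superdiffusive\\
one $k$-plane & $k\le d-3$ & $\kappa^{-1}$ & diffusive\\
\hline
$q$ gradients & $2\le q\le\log d$ & $\min(1,q^2d^{-\Theta(1/q)}/\kappa)$ & diffusive\\
$q$ gradients & $q\ge\log d$ & $\min(1,q^2/\kappa)$ & diffusive\\
\hline
\end{tabular}
\caption{\textit{Best worst-case gap of a reversible sampler over $\A_\kappa$. The first three rows concern translation equivariant samplers, with constants depending on $d$. The last two rows assume $q\le d/200$, with absolute constants. The speed refers to $\kappa\to\infty$ with all other parameters fixed.}}
\label{tab:results}
\end{table}

\paragraph{General lemma on slowly rotating directions}
A sampler that knows the mean can reflect or rescale the current state, so linear functions need not decorrelate slowly. Instead, we follow the line spanned by the component of the state in a wide eigenspace. The next lemma reduces all our upper bounds for gradient-based samplers to an estimate of the angle by which this line turns. We write $\tmix(\eps,\nu)=\inf\{n:\TV(\nu\pi^n,\gamma_A)\le\eps\}$.

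\begin{lemma}\label{lem:angle}
Let $\pi$ be reversible with respect to $\gamma_A$, and let $X\sim\gamma_A$ and $X'\sim\pi(X,\cdot)$. Let $P$ be the orthogonal projection onto a subspace of dimension $r\ge2$ of an eigenspace of $A$. Let $\theta$ be the angle between $PX$ and $PX'$, and put $\delta=\E\sin^2\theta$. Then
\[ \gap(\pi)\ \le\ C\delta\;,\qquad\text{and}\qquad\tmix(1/4,\nu)\ \ge\ c/\delta\quad\text{for some initial law $\nu\le4\gamma_A$.} \]
\end{lemma}

\begin{proof}
Let $u(x)=Px/|Px|$ and $f_e(x)=\sqrt r\,|e\cdot u(x)|$, where $e$ is a unit vector in the range of $P$. The average of $(f_e(X')-f_e(X))^2$ over $e$ is at most
\[ \min_\pm|u(X')\pm u(X)|^2\ =\ 2(1-|\cos\theta|)\ \le\ 2\sin^2\theta\;. \]
Hence some $f=f_e$ satisfies $\E(f(X')-f(X))^2\le2\delta$.

Since $u(X)$ is uniform on a sphere, the law of $f(X)$ is continuous, depends only on $r$, and tends to the half-normal law as $r\to\infty$. Its median $t_1$ and its upper quartile $t_2$ therefore satisfy $t_2-t_1\ge c$. In particular, $\Var f(X)\ge c$, which proves the first claim. Let $\nu=\gamma_A(\,\cdot\,|f\ge t_2)$. By \eqref{eq:type} and Chebyshev's inequality,
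\[ \nu\pi^n(f\le t_1)\ \le\ 8n\delta/(t_2-t_1)^2\;,\qquad\text{whereas}\qquad\gamma_A(f\le t_1)=1/2\;. \]
This proves the second claim.
\end{proof}

The main work is to bound $\delta$ without any a priori bound on the moves. For a singular Wishart ensemble, we show that $q$ evaluations limit both the squared length of a move transverse to the current state and the fraction of it that lies in the wide eigenspace. Each limit contributes one factor $q$. Both estimates hold in $L^p$, so they also account for rare global moves, however large $\kappa$ is.

\paragraph{Organization of paper}
Section \ref{sec:model} defines reversible samplers and collects standard facts. Section \ref{sec:lower} proves the lower bound in \eqref{eq:main}. Section \ref{sec:wishart} establishes an estimate for Wishart matrices, which gives the dependence on $\kappa$ in Section \ref{sec:kappa}. Section \ref{sec:dim} gives the dependence on $d$, and Section \ref{sec:disc} discusses the results. Section \ref{sec:HR} treats Hit-and-Run.

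\section{Reversible samplers with limited information}\label{sec:model}

The potential of $\gamma_A$ is $U(y)=\frac12y\cdot Ay$. A \emph{gradient evaluation} at $y$ returns $Ay$, which also determines $U(y)$. A \emph{sampler} performs a transition from the state $x$ as follows.
\begin{description}
\item[(Seed)] Draw a random seed whose law does not depend on $A$.
\item[(Evaluations)] Evaluate the gradient at points $y_1,\dots,y_Q$. Each point, and the decision to stop, is a function of $x$, the seed, and the previous answers.
\item[(Output)] Return a function $X'$ of $x$, the seed, and all answers.
\end{description}
These functions are Borel, are defined for all possible answers, and may depend on $d$ and $\kappa$. We charge at least one evaluation, so $Q\ge1$. A gradient stored from the previous transition at the current state counts as one evaluation.

The sampler is \emph{reversible} if, for every $A\in\A_\kappa$, it stops almost surely and its kernel $\pi_A$ is reversible with respect to $\gamma_A$. Nothing is assumed for other matrices $A$. With $X\sim\gamma_A$ and $X'\sim\pi_A(X,\cdot)$, the spectral gap is
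\[ \gap(\pi_A)\ =\ \inf_f\frac{\E\bigl(f(X')-f(X)\bigr)^2}{2\Var f(X)}\ \in\ [0,2]\;, \]
where the infimum is over all non-constant $f\in L^2(\gamma_A)$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use the following standard facts \cite{Muirhead,DS}, in which $p$ is a positive integer.
\begin{description}
\item[(F1)] It holds $\|\chi^2_m\|_p\le m+2p$, and $\|1/\chi_m^2\|_p\le1/(m-2p)$ if $m>2p$. Moreover, $\E e^{s(\chi^2_m-m)}\le e^{2ms^2}$ for $0\le s\le1/4$.
\item[(F2)] The squared length $\beta$ of the projection of a unit vector onto a uniformly random $r$-dimensional subspace of $\R^m$ has law $\mathrm{Beta}(\frac r2,\frac{m-r}2)$. Hence $\|\beta\|_p\le(r+2p)/m$, and $\|1/(1-\beta)\|_p\le m/(m-r-2p)$ if $m>r+2p$.
\item[(F3)] Let $G$ be a standard Gaussian $m\times n$ matrix with $m\ge n$, and let $z$ be independent of $G$. Then $z\cdot(G^TG)^{-1}z$ has the law of $|z|^2/\chi^2_{m-n+1}$, with independent numerator and denominator. Moreover, $\E\|G\|\le2\sqrt m$ and $\E\|G\|^6\le Cm^3$.
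\item[(F4)] Let $O$ be a Haar orthogonal matrix. Suppose that we successively observe vectors $Ov$ or $O^Tv$, where each $v$ depends only on earlier observations and on randomness independent of $O$. If $S$ is the subspace on which these observations determine $O$, then conditionally, $O$ acts as a uniformly random isometry from $S^\perp$ to $(OS)^\perp$. This follows by induction from the invariance of Haar measure.
\end{description}

\section{Gradient-based samplers in Gaussian distributions}\label{sec:grad}

We first state the result for a fixed budget per transition.

\begin{theorem}\label{thm:main}
Let $\kappa\ge2$ and $2\le q\le d/200$.
\begin{enumerate}
\item[(i)] For every reversible sampler with $Q\le q$, there are $A\in\A_\kappa$ and an initial law $\nu\le4\gamma_A$ such that
\[ \gap(\pi_A)\ \le\ \frac{C\,q^2}{\kappa\,d^{1/(5q)}}\qquad\text{and}\qquad\tmix(1/4,\nu)\ \ge\ \frac{c\,\kappa\,d^{1/(5q)}}{q^2}\;. \]
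\item[(ii)] There is a reversible sampler with $Q\le q$ such that
\[ \gap(\pi_A)\ \ge\ c\,\min\Bigl(1,\frac{q^2}{\kappa\,d^{3/q}}\Bigr)\qquad\text{for all $A\in\A_\kappa$.} \]
\end{enumerate}
\end{theorem}

The second result imposes no bound on the number of evaluations.

\begin{theorem}\label{thm:random}
Let $\kappa\ge2$ and $d\ge200\sqrt\kappa\,\lceil\log\kappa\rceil$. For every reversible sampler, there is $A\in\A_\kappa$ such that
\[ \gap(\pi_A)\ \le\ C\,\E_A\min(1,Q^2/\kappa)\;, \]
where $\E_A$ refers to one transition with target $\gamma_A$, started in $\gamma_A$.
\end{theorem}

Some restriction on the dimension is needed in both theorems. With $d$ evaluations, a sampler can read $A$ and draw an independent sample, whatever the value of $\kappa$.

\subsection{Spectral gap of reversible samplers: Lower bound}\label{sec:lower}

We use HMC with a random duration, as in \cite{BS,AGS}. It is well known that the Verlet scheme for a quadratic potential conserves a modified quadratic energy. We exploit this by drawing the momentum exactly from the modified law, which makes a final Metropolis step unnecessary.

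\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Let $\ell=\lfloor q/2\rfloor$ and $h^2=d^{-1/\ell}$. Let $t(\lambda)$ be the Taylor polynomial of degree $\ell-1$ of $(1-h^2\lambda/4)^{-1/2}$ at zero, increased by $1/(3d)$. On $[0,1]$, the Taylor remainder lies between $0$ and $\frac43(h^2/4)^\ell\le1/(3d)$. Therefore,
\[ 1\ \le\ \psi(\lambda):=(1-h^2\lambda/4)\,t(\lambda)^2\ \le\ \bigl(1+1/(3d)\bigr)^2\qquad\text{for $\lambda\in[0,1]$.} \]
With $M=I_d-h^2A/2$, a transition from $x$ has two steps.
\begin{description}
\item[(Momentum Step)] Draw $Z\sim\N(0,I_d)$, and compute $y=t(A)Z$ and $w=(I_d-h^2A/4)y$. Proceed with probability $\exp(-(y\cdot w-|Z|^2)/2)$. Otherwise return $x$.
\item[(Verlet Step)] Draw $J$ uniformly from $\{1,\dots,\ell\}$. Put $x_0=x$, $x_1=Mx+hw$, and $x_{j+1}=2Mx_j-x_{j-1}$. Return $x_J$.
\end{description}
Each step takes at most $\ell$ evaluations. Since $y\cdot w=Z\cdot\psi(A)Z$, the sampler proceeds with probability $\det\psi(A)^{-1/2}\ge e^{-1/3}$, independently of $x$. Conditionally on proceeding, $Z\sim\N(0,\psi(A)^{-1})$, and hence $w\sim\N(0,I_d-h^2A/4)$.

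For an eigenvalue $\lambda_i$ of $A$, define $\phi_i\in[h\kappa^{-1/2},\pi/3]$ by $\cos\phi_i=1-h^2\lambda_i/2$. In the corresponding coordinate,
\[ x_j^{(i)}\ =\ \cos(j\phi_i)\,x^{(i)}+\frac{\sin(j\phi_i)}{\sin\phi_i}\,h\,w^{(i)}\;. \]
As $\sin^2\phi_i=h^2\lambda_i(1-h^2\lambda_i/4)$, the last term has variance $\sin^2(j\phi_i)/\lambda_i$. Given $J=j$, the kernel is thus a product of autoregressive kernels and is reversible with respect to $\gamma_A$. Its eigenfunctions are products of Hermite polynomials, with eigenvalues $\prod_i\cos^{n_i}(j\phi_i)$. If $n_i\ge1$, such an eigenvalue has modulus at most $1-\frac12\sin^2(j\phi_i)$. Consequently,
\[ \gap(\pi_A)\ \ge\ \tfrac12e^{-1/3}\,\min_i\,\frac1\ell\sum_{j=1}^\ell\sin^2(j\phi_i)\;. \]
If $\ell\phi_i\le\pi/2$, the average is at least $c\,\ell^2\phi_i^2$. Otherwise, it is at least $\frac12-(2\ell\sin\phi_i)^{-1}\ge\frac1{10}$, since $\phi_i\le\pi/3$. The claim follows from $\ell\ge q/3$.
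\end{proof}

\subsection{Adaptive search for the kernel of a Wishart matrix}\label{sec:wishart}

Fix $x\in\R^d\setminus\{0\}$, and denote by $\bar y$ the orthogonal projection of $y$ onto $x^\perp$. Let
\begin{equation}\label{eq:W}
W=GG^T,\qquad\text{where $G$ has $d-r$ independent $\N\bigl(0,(I_d+xx^T)^{-1}\bigr)$ columns.}
\end{equation}
Consider an algorithm that observes $Wv_0,\dots,Wv_k$. Here $v_0=x/|x|$, and each $v_j$ is a unit vector orthogonal to $v_0,\dots,v_{j-1}$ that depends on the earlier observations and on an independent seed. Let $\F_j$ be generated by the seed and $Wv_0,\dots,Wv_j$. Let $\Pi$ be the orthogonal projection onto $\{\bar y:y\in\ker W\}$.

\begin{lemma}\label{lem:wishart}
Let $p,k,r$ be positive integers with $6p\le r$ and $8kr\le d$. Let $\xi\in x^\perp$ be $\F_k$-measurable. Then the ratio $T=|\Pi\xi|^2/|\xi-\Pi\xi|^2$, with $T=0$ if $\xi=0$, satisfies
\[ \|T\|_p\ \le\ 56\,kr/d\;. \]
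\end{lemma}

For a vector chosen blindly, $T$ is of order $r/d$. The lemma says that adaptivity gains at most a factor of order $k$, and that near misses of the kernel are rare. Step 1 of the proof is the conditioning argument of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}; a version for rectangular factors appears in \cite{WZZ}.

\begin{proof}
\emph{Step 1: Conditioning.}
Let $H$ have $n$ independent, identically distributed centered Gaussian columns in a Euclidean space $E$, and let $v\in E$ be a unit vector. Suppose that the component of a column in $E\cap v^\perp$ is standard normal and independent of its component along $v$. Multiply $H$ from the right by an orthogonal matrix that depends only on $H^Tv$ and turns $v^TH$ into $|H^Tv|e_1^T$. This changes neither $HH^T$ nor the conditional law of the components in $E\cap v^\perp$. Separating the first column gives
\[ HH^T\ =\ aa^T+W'\;,\qquad a\ =\ |H^Tv|\,v+b\;. \]
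Here $b$ is standard normal in $E\cap v^\perp$, the matrix $W'$ is standard Wishart on $E\cap v^\perp$ with $n-1$ degrees of freedom, and $|H^Tv|,b,W'$ are independent. Observing $HH^Tv=|H^Tv|\,a$ is equivalent to observing $a$.

Let $E_j=\{v_0,\dots,v_j\}^\perp$, which has dimension $m_j=d-1-j\ge d/2$. Iterating the decomposition gives
\[ W\ =\ a_0a_0^T+\dots+a_ja_j^T+W_j\;,\qquad a_j\ =\ \sigma_jv_j+b_j\;. \]
Given $\F_j$, the matrix $W_j$ is standard Wishart on $E_j$ with $m_j-r$ degrees of freedom. For $j\ge1$ and given $\F_{j-1}$, the vector $b_j$ is standard normal in $E_j$ and independent of $\sigma_j^2\sim\chi^2_{m_j+1-r}$.

Let $K_j$ be the kernel of $W_j$ in $E_j$. Solving the equation $a_j\cdot h=0$ for the component of $h$ along $v_j$ shows that the range of $\Pi$ is $K_0$, and that
\[ K_{j-1}\ =\ \bigl\{y-\sigma_j^{-1}(b_j\cdot y)\,v_j:\ y\in K_j\bigr\}\;. \]
Hence $K_0=L_kK_k$, where the $\F_j$-measurable maps $L_j:E_j\to E_0$ are defined by
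\[ L_0y=y\;,\qquad L_jy\ =\ L_{j-1}\bigl(y-\sigma_j^{-1}(b_j\cdot y)\,v_j\bigr)\;. \]
Write $L_jy=y+B_jy$ and $s_j=\|B_j\|_F^2$. Since $B_j$ takes values in $\spn(v_1,\dots,v_j)$,
\begin{equation}\label{eq:L}
I\ \preceq\ L_j^TL_j\ \preceq\ (1+s_j)\,I\;.
\end{equation}

\emph{Step 2: Linear growth of $s_j$.}
Put $u=3p$, so that $2u\le r\le d/8$. Fix $j\ge1$, and drop the index from $m_j,b_j,\sigma_j$. Let $B$ be the restriction of $B_{j-1}$ to $E_j$, and let $w=v_j+B_{j-1}v_j$. Then
\[ B_j\ =\ B-\sigma^{-1}wb^T\qquad\text{and}\qquad\|B\|_F^2+|w|^2\ =\ 1+s_{j-1}\;. \]
Given $\F_{j-1}$ and $\sigma$, the mean of $s_j$ is $\mu=\|B\|_F^2+m|w|^2/\sigma^2$, and
\[ \frac{s_j}\mu\ =\ 1+\alpha\Bigl(\frac{|b|^2}m-1\Bigr)+\frac{\zeta\cdot b}{\sqrt m}\;,\qquad\alpha=\frac{m|w|^2}{\sigma^2\mu}\;,\quad\zeta=-\frac{2\sqrt m\,B^Tw}{\sigma\mu}\;. \]
Here $0\le\alpha\le1$, and $|\zeta|\le1$ by the inequality of arithmetic and geometric means. We use $t^u\le e^{u(t-1)}$ for $t\ge0$, the Cauchy--Schwarz inequality, and (F1) with $2u/m\le1/4$. This gives
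\[ \E\bigl[(s_j/\mu)^u\,\big|\,\F_{j-1},\sigma\bigr]\ \le\ \bigl(e^{8u^2/m}\,e^{2u^2/m}\bigr)^{1/2}\ \le\ e^{5ur/d}\;. \]
By Minkowski's inequality and (F1),
\[ \E[\mu^u\,|\,\F_{j-1}]^{1/u}\ \le\ \|B\|_F^2+\frac m{m-2r}\,|w|^2\ \le\ (1+8r/d)(1+s_{j-1})\;. \]
Together, these bounds give $\|s_j\|_u\le e^{13r/d}(1+\|s_{j-1}\|_u)$. As $s_0=0$ and $8kr\le d$,
\begin{equation}\label{eq:s}
\|1+s_k\|_{3p}\ \le\ 1+k\,e^{13/8}\ \le\ 7k\;.
\end{equation}

\emph{Step 3: The angle.}
We may assume $|\xi|=1$. With $L=L_k$ and $M=L^T(I-\xi\xi^T)L$,
\[ T\ =\ \sup_{h\in K_0\setminus\{0\}}\frac{(\xi\cdot h)^2}{|h|^2-(\xi\cdot h)^2}\ =\ \sup_{y\in K_k,\,|y|=1}\frac{(L^T\xi\cdot y)^2}{y\cdot My}\;. \]
The matrix $M$ is positive semidefinite and is a rank-one perturbation of $L^TL\succeq I$. So at most one of its eigenvalues is below one, and $M\succeq I-y_1y_1^T$ for an $\F_k$-measurable unit vector $y_1\in E_k$. Choose an $\F_k$-measurable unit vector $y_0\in E_k$ with $L^T\xi=|L^T\xi|\,y_0$. Let $\beta_i$ be the squared length of the projection of $y_i$ onto $K_k$. By \eqref{eq:L},
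\[ T\ \le\ (1+s_k)\,\beta_0\,(1-\beta_1)^{-1}\;. \]
Given $\F_k$, the space $K_k$ is a uniformly random $r$-dimensional subspace of $E_k$. By (F2), $\|\beta_0\|_{3p}\le4r/d$ and $\|(1-\beta_1)^{-1}\|_{3p}\le2$. H\"older's inequality and \eqref{eq:s} complete the proof.
\end{proof}

\subsection{Spectral gap of reversible samplers: Upper bound in the condition number}\label{sec:kappa}

In this subsection, we rescale space so that the admissible precision matrices are those with
\[ \eps I_d\ \preceq\ A\ \preceq\ 18d\,I_d\;,\qquad\eps=18d/\kappa\;. \]
This affects neither gaps nor numbers of evaluations. Fix a positive integer $p$ with $192p\le d$, and let $r=24p$. Draw $(G,X)\in\R^{d\times(d-r)}\times\R^d$ from the probability density proportional to
\begin{equation}\label{eq:joint}
\exp\Bigl(-\frac12\|G\|_F^2-\frac12x\cdot Ax\Bigr)\;,\qquad A\ =\ GG^T+\eps I_d\;.
\end{equation}
Both conditional laws are explicit. Given $G$, we have $X\sim\gamma_A$. Given $X=x$, the matrix $G$ is as in \eqref{eq:W}. In particular, it is a contraction applied to a standard Gaussian matrix. By (F3) and Markov's inequality, the event $\mathcal E=\{\|G\|^2\le9d\}$ has probability at least $1/3$. On $\mathcal E$, the matrix $A$ is admissible.

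Run one transition of a reversible sampler with target $\gamma_A$ from $X$, and let $X'$ be the output. Then
\begin{equation}\label{eq:inv}
\text{on $\mathcal E$, the conditional law of $X'$ given $G$ is $\gamma_A$.}
\end{equation}
Let $P$ be the projection onto $\ker G^T$, which is the eigenspace of $A$ for the eigenvalue $\eps$. Let $\theta$ be the angle between $PX$ and $PX'$.

\begin{lemma}\label{lem:kappa}
For every positive integer $k$ with $192pk\le d$,
\[ \bigl\|\sin^2\theta\;1_{\mathcal E\cap\{Q\le k\}}\bigr\|_p\ \le\ C\,k^2/\kappa\;. \]
\end{lemma}

The law \eqref{eq:joint} does not depend on $k$. This will allow us to treat all transition lengths at once.

\begin{proof}
Condition on $X=x$, and give the sampler $Ax$ for free. By Gram--Schmidt orthogonalization, its first $k$ evaluations can be computed from observations $Wv_0,\dots,Wv_k$ as in Section \ref{sec:wishart}. If the sampler stops early or makes a redundant evaluation, we choose an arbitrary new direction. Let $\xi$ be the projection of $X'$ onto $X^\perp$ if $Q\le k$, and let $\xi=0$ otherwise. Then $\xi$ is $\F_k$-measurable. We apply Lemma \ref{lem:wishart} twice, with $4p$ in place of $p$. All pointwise bounds below refer to the event $\{Q\le k\}$.

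\emph{Direction of the move.}
The number $|PX'|^2\sin^2\theta$ is the squared length of the projection of $X'$ onto $\ker G^T\cap X^\perp$. This space is contained in the range of $\Pi$. Therefore,
\begin{equation}\label{eq:direction}
|PX'|^2\sin^2\theta\ \le\ |\Pi\xi|^2\ \le\ T\,|\xi|^2\;,\qquad\|T\|_{4p}\le56\,kr/d\;.
\end{equation}

\emph{Length of the move.}
Let $\tilde r=\lfloor d/(8k)\rfloor$, so that $\tilde r\ge r$ and $\tilde r\ge d/(16k)$. Let $\tilde G$ consist of the first $d-\tilde r$ columns of $G$. Given $X$, the other columns are independent of $\tilde G$, and we regard them as part of the seed. Observing $Wv$ is then equivalent to observing $\tilde G\tilde G^Tv$. So Lemma \ref{lem:wishart} applies to $\tilde G\tilde G^T$, with $\tilde r$ in place of $r$. Denote the resulting projection and ratio by $\tilde\Pi$ and $\tilde T$. Since projecting onto $X^\perp$ does not increase distances,
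\begin{equation}\label{eq:length}
|\xi|^2\ =\ (1+\tilde T)\,|\xi-\tilde\Pi\xi|^2\ \le\ (1+\tilde T)\,D\;,\qquad\|1+\tilde T\|_{4p}\le8\;,
\end{equation}
where
\[ D\ =\ \dist(X',\ker\tilde G^T)^2\ =\ \tilde G^TX'\cdot(\tilde G^T\tilde G)^{-1}\tilde G^TX'\;. \]

By \eqref{eq:inv}, on $\mathcal E$ and given $G$, the vector $\tilde G^TX'$ is centered Gaussian with covariance $\tilde G^TA^{-1}\tilde G\preceq I$. Adding an independent centered Gaussian vector and applying Jensen's inequality shows that
\[ \|D\,1_{\mathcal E}\|_{4p}\ \le\ \bigl\|Z\cdot(\tilde G^T\tilde G)^{-1}Z\bigr\|_{4p}\;, \]
where $Z\sim\N(0,I_{d-\tilde r})$ is independent of $(G,X)$. Projecting the columns of $\tilde G$ onto $X^\perp$ decreases $\tilde G^T\tilde G$. Given $X$, it produces a standard Gaussian $(d-1)\times(d-\tilde r)$ matrix. By (F3), (F1), and $8p\le\tilde r/3$,
\begin{equation}\label{eq:D}
\|D\,1_{\mathcal E}\|_{4p}\ \le\ \|\chi^2_{d-\tilde r}\|_{4p}\,\|1/\chi^2_{\tilde r}\|_{4p}\ \le\ \frac{3d}{2\tilde r}\ \le\ 24k\;.
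\end{equation}

\emph{Conclusion.}
By \eqref{eq:inv}, $\eps|PX'|^2$ has law $\chi^2_r$ given $\mathcal E$. Hence $\||PX'|^{-2}1_{\mathcal E}\|_{4p}\le3\eps/(2r)$. Combining this with \eqref{eq:direction}, \eqref{eq:length} and \eqref{eq:D} by H\"older's inequality gives
\[ \bigl\|\sin^2\theta\;1_{\mathcal E\cap\{Q\le k\}}\bigr\|_p\ \le\ \frac{56kr}d\cdot8\cdot24k\cdot\frac{3\eps}{2r}\ =\ \frac{Ck^2}\kappa\;.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Take $p=\lceil\log\kappa\rceil$. Let $k$ run over the powers of two in $[1,\sqrt\kappa]$, and put $\mathcal E_k=\mathcal E\cap\{k/2<Q\le k\}$. For $t\in[0,1]$, distinguishing $t\ge e^{-p}$ from $t<e^{-p}$ shows that $t^{1-1/p}\le e(t+e^{-p})\le e(t+1/\kappa)$. By Lemma \ref{lem:kappa} and H\"older's inequality,
\[ \E[\sin^2\theta\;1_{\mathcal E_k}]\ \le\ \frac{Ck^2}\kappa\,\Prob(\mathcal E_k)^{1-1/p}\ \le\ \frac{Ck^2}\kappa\Bigl(\Prob(\mathcal E_k)+\frac1\kappa\Bigr)\;. \]
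On the rest of $\mathcal E$, we have $Q>\sqrt\kappa/2$ and use $\sin^2\theta\le1$. Summing over $k$ yields
\[ \E[\sin^2\theta\;1_{\mathcal E}]\ \le\ C\,\E\bigl[\min(1,Q^2/\kappa)\,1_{\mathcal E}\bigr]+C/\kappa\;. \]
The last term is absorbed by the preceding one, since $Q\ge1$ and $\Prob(\mathcal E)\ge1/3$. Hence some realization of $G$ in $\mathcal E$ satisfies
\[ \E[\sin^2\theta\,|\,G]\ \le\ C\,\E[\min(1,Q^2/\kappa)\,|\,G]\;. \]
Given $G$, the transition is stationary, so Lemma \ref{lem:angle} completes the proof.
\end{proof}

\subsection{Spectral gap of reversible samplers: Upper bound in the dimension}\label{sec:dim}

When $q$ is small compared to $\log d$, exactness has a second cost. The output is then described by polynomials of low degree in $A$, and invariance forces an identity between these polynomials to hold very accurately on the spectrum. The identity extrapolates far beyond the spectrum. The sampler must therefore move as cautiously as if $A$ had eigenvalues of order $d^{1/(4q+2)}$.

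We use the following form of the reduction to block Krylov spaces from \cite{CDLLN}; see also \cite{Shamir}. We include the proof because our sampler is also given a sample from the target.

\begin{lemma}\label{lem:krylov}
Let $A_0$ be positive definite, let $X_0\sim\gamma_{A_0}$, and let $O$ be an independent Haar orthogonal matrix. Run a sampler with at most $q$ evaluations, $2q+1<d$, on $A=O^TA_0O$ from $X=O^TX_0$. On an extension of the probability space, there are standard normal vectors $Z_1,\dots,Z_{q+1}$, independent of each other and of $X_0$, such that
\[ OX'\ =\ a(A_0)X_0+\sum_{j=1}^{q+1}b_j(A_0)Z_j \]
for random polynomials $a,b_1,\dots,b_{q+1}$ of degree at most $q$.
\end{lemma}

\begin{proof}
We may assume that exactly $q$ evaluations are made. Let $S_j$ be the span of $X$ and of $y_i,Ay_i$ for $i\le j$. We first reveal $X_0$, the seed, and $O^TX_0$. For each $j$, we then reveal $Oy_j$, followed by $Ay_j=O^T(A_0Oy_j)$. These observations are of the form in (F4).

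Given the past, the component of $Oy_j$ orthogonal to $OS_{j-1}$ is thus zero or has a uniformly random direction. Using additional randomness, we can realize this direction by projecting a standard normal vector $Z_j$ that is independent of the past. Then $Oy_j\in OS_{j-1}+\R Z_j$. By induction, $OS_j$ is contained in the span of the vectors $A_0^iX_0$ and $A_0^iZ_l$ with $0\le i\le j$ and $1\le l\le j$. Finally, treat $X'$ as a further point $y_{q+1}$ that receives no answer.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $\kappa\ge2$, and suppose that $R:=d^{1/(4q+2)}/(8e)\ge1$. For every reversible sampler with $Q\le q$, there are $A\in\A_\kappa$ and a projection $P$ as in Lemma \ref{lem:angle} such that
\[ \E\sin^2\theta\ \le\ \frac{Cq^2}{R\,\kappa}\;. \]
\end{lemma}

\begin{proof}
Put $n=2q+1$ and $m=\lfloor d/(n+2)\rfloor$. The assumption $R\ge1$ implies $m\ge100q$. Let $A_0$ be block diagonal with blocks $\lambda_iI_m$, where $\lambda_i=\frac12+\frac i{2n}$ for $0\le i\le n$, and with a last block $\kappa^{-1}I_r$, where $r\ge m$. Apply Lemma \ref{lem:krylov}. By invariance, $OX'\sim\gamma_{A_0}$. Define
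\[ b(\lambda)\ =\ \sum_jb_j(\lambda)^2\qquad\text{and}\qquad F(\lambda)\ =\ a(\lambda)^2+\lambda\,b(\lambda)\;. \]
The polynomial $F$ has degree at most $n$.

\emph{Invariance determines $F$ on the spectrum.}
Let $H_i$ be the matrix whose columns are the $i$-th blocks of $\sqrt{\lambda_i}X_0,Z_1,\dots,Z_{q+1}$. It is a standard Gaussian $m\times(q+2)$ matrix. The $i$-th block of $\sqrt{\lambda_i}\,OX'$ equals $H_ic_i$, where
\[ c_i\ =\ \bigl(a(\lambda_i),\sqrt{\lambda_i}\,b_1(\lambda_i),\dots,\sqrt{\lambda_i}\,b_{q+1}(\lambda_i)\bigr)\;,\qquad|c_i|^2=F(\lambda_i)\;. \]
With $M_i=H_i^TH_i/m$, the variable $Y_i=c_i\cdot M_ic_i$ therefore has the law of $\chi^2_m/m$. Moreover,
\[ |F(\lambda_i)-1|\ \le\ |Y_i-1|+Y_i\,\|M_i^{-1}-I\|\ \le\ |Y_i-1|+Y_i\,\tr(M_i^{-1})\,\|M_i-I\|_F\ =:\ \Delta_i\;. \]
By (F3) and (F1), $\|\tr(M_i^{-1})\|_9\le Cq$. The variable $Y_i-1$ and each entry of $M_i-I$ have $L^9$ norm at most $C/\sqrt m$. By H\"older's inequality, $\Delta=\sum_i\Delta_i$ satisfies
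\begin{equation}\label{eq:Delta}
\|\Delta\|_3\ \le\ Cq^3/\sqrt m\ \le\ Cq^4/\sqrt d\;.
\end{equation}

\emph{Extrapolation.}
Lagrange interpolation at $\lambda_0,\dots,\lambda_n$ gives, for $\lambda\in[0,R]$,
\[ |F(\lambda)-1|\ \le\ \Delta\sum_{i=0}^n\frac{(2nR)^n}{i!\,(n-i)!}\ =\ \Delta\,\frac{(4nR)^n}{n!}\ \le\ \Delta\,(4eR)^n\ =\ 2^{-n}\sqrt d\,\Delta\;. \]
Thus $0\le\lambda b(\lambda)\le\Xi:=1+2^{-n}\sqrt d\,\Delta$ on $[0,R]$, and $\|\Xi\|_3\le C$ by \eqref{eq:Delta}. By the Markov brothers' inequality, the derivative of the polynomial $\lambda b(\lambda)$ is bounded by $2n^2\Xi/R$ on $[0,R]$. Since this polynomial vanishes at zero,
\[ b(1/\kappa)\ \le\ 2n^2\,\Xi/R\;. \]

\emph{The angle.}
Let $P_0$ be the projection onto the last block, and let $P=O^TP_0O$. Let $H$ be the standard Gaussian $r\times(q+1)$ matrix formed by the last blocks of $Z_1,\dots,Z_{q+1}$. Then
\[ |PX'|^2\sin^2\theta\ \le\ |PX'-a(1/\kappa)PX|^2\ \le\ \|H\|^2\,b(1/\kappa)\;. \]
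As $|PX'|^2\sim\kappa\chi^2_r$, H\"older's inequality together with (F1) and (F3) gives $\E\sin^2\theta\le Cq^2/(R\kappa)$. The same bound holds conditionally on some realization of $O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
By Lemma \ref{lem:angle} and $4q+2\le5q$, it suffices to find $A$ and $P$ such that
\[ \E\sin^2\theta\ \le\ Cq^2\,d^{-1/(4q+2)}/\kappa\;. \]
If $d^{1/(4q+2)}\ge8e$, this is Lemma \ref{lem:dim}. Otherwise, it is enough to obtain the bound $Cq^2/\kappa$. Lemma \ref{lem:kappa} with $p=1$ and $k=q$, together with $\Prob(\mathcal E)\ge1/3$, provides a realization of $G$ in $\mathcal E$ for which this bound holds.
\end{proof}

\subsection{Discussion of the spectral gap of reversible samplers}\label{sec:disc}

\paragraph{Cheap transitions}
For fixed $q\ge2$ and $d\ge200q$, every reversible sampler needs at least of order $\kappa\,d^{1/(5q)}$ transitions for some target, even from a warm start. An unrestricted algorithm needs only $O(\sqrt\kappa\log d)$ evaluations \cite{CDLLN}. The separation is quadratic in $\kappa$, and polynomial versus logarithmic in $d$. The lower bound on the mixing time also applies to every class of targets that contains our Gaussians, such as all potentials with $\kappa^{-1}I_d\preceq\nabla^2U\preceq I_d$. We have not determined the constant in the exponent $\Theta(1/q)$.

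\paragraph{Long transitions}
For $\log d\le q\le d/200$, the best worst-case gap divided by $q$ is of order $\min(q/\kappa,1/q)$. It reaches the ballistic order $\kappa^{-1/2}$ exactly when $q\asymp\sqrt\kappa$. The variant of HMC in Section \ref{sec:lower} is optimal up to a constant for every budget in this range.

\paragraph{Rare global moves}
In the setting of Theorem \ref{thm:random}, suppose that a sampler is ballistic per evaluation, i.e., $\gap(\pi_A)\ge a\,\kappa^{-1/2}\,\E_AQ$ for some $a>0$ and all $A\in\A_\kappa$. Note that
\[ \min(1,Q^2/\kappa)\ =\ \kappa^{-1/2}Q\,\min\bigl(Q/\sqrt\kappa,\sqrt\kappa/Q\bigr)\;. \]
With $b=a/(2C)$, the target provided by the theorem therefore satisfies
\[ \E_A\bigl[Q\,1_{\{b\sqrt\kappa\le Q\le\sqrt\kappa/b\}}\bigr]\ \ge\ b\,\E_AQ\;. \]
A fixed share of all evaluations is thus spent in transitions of length of order $\sqrt\kappa$.

Theorem \ref{thm:random} is sharp for every prescribed law of $Q$ on the integers $q\ge\log d$. Indeed, one can draw $Q$ from this law and run the sampler of Section \ref{sec:lower} with budget $Q$. That construction does not require $q\le d/200$. Since the gap is concave in the kernel, the mixture has gap at least $c\,\E\min(1,Q^2/\kappa)$.

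\paragraph{The role of reversibility}
Lemmas \ref{lem:kappa} and \ref{lem:dim} use only the invariance of $\gamma_A$. Reversibility enters the mixing time bound through \eqref{eq:type}. For a general stationary chain, the triangle inequality gives \eqref{eq:type} with $n^2$ in place of $n$. The same estimates then give only the square root of the mixing time bound in Theorem \ref{thm:main}, in agreement with the ballistic rates of non-reversible lifts.

\section{Optimality of Hit-and-Run}\label{sec:HR}

Let $1\le k<d$. A \emph{$k$-plane sampler} at the state $x$ chooses orthonormal vectors $v_1,\dots,v_k$ one at a time. After choosing $v_j$, it learns the function $h\mapsto U(x+h)-U(x)$ on $\spn(v_1,\dots,v_j)$. Equivalently, it learns the numbers $v_i\cdot Ax$ and $v_i\cdot Av_l$ for $i,l\le j$. It is \emph{translation equivariant} if the vectors $v_j$ and the displacement $X'-x$ depend only on the seed and on the numbers learned so far. The displacement need not lie in the span of the $v_j$.

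This class contains $k$ consecutive steps of random walk Metropolis, of the random-scan Gibbs sampler, or of Hit-and-Run. It also contains every translation equivariant method that uses $k$ values of $U-U(x)$.

\emph{Hit-and-Run on $k$-planes} draws a uniformly random $k$-dimensional subspace $V$ and resamples the target on $x+V$; see \cite{ALZ}. Let $\Pi_V$ be the orthogonal projection onto $A^{1/2}V$, and define
\[ \rho_k(A)\ =\ \inf_{|\zeta|=1}\E|\Pi_V\zeta|^2\;. \]
This number depends only on the spectrum of $A$. For $k=1$, it is twice the rate $\rho$ in \cite{BEO}.

The gap of Hit-and-Run on $k$-planes equals $\rho_k(A)$, by a classical argument for Gaussian Gibbs samplers \cite{Amit}. In the coordinates $A^{1/2}x$, the transition operator acts on the $n$-th Hermite chaos as $\E(I-\Pi_V)^{\otimes n}$. For $n\ge1$, this operator is dominated by $\E(I-\Pi_V)\otimes I^{\otimes(n-1)}$. So the largest non-trivial eigenvalue is attained at $n=1$.

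\begin{theorem}\label{thm:HR}
Let $A_0$ be positive definite and $1\le k<d$. Consider a translation equivariant $k$-plane sampler that is reversible with respect to $\gamma_A$ for all $A=O^TA_0O$ with $O$ orthogonal. Then for some such $A$,
\[ \gap(\pi_A)\ \le\ 2\rho_k(A_0)\;. \]
In particular, the best worst-case gap over $\A_\kappa$ of a translation equivariant reversible $k$-plane sampler lies between
\begin{equation}\label{eq:rho}
\rho^\ast\ =\ \E\,\frac{\chi^2_k}{\chi^2_k+\kappa\,\chi^2_{d-k}}
\end{equation}
and $2\rho^\ast$, where the two $\chi^2$ variables are independent.
\end{theorem}

The proof shows that a stationary chain can move a linear function only to the extent that its observations reveal the value of this function.

\begin{proof}
Let $O$ be a Haar orthogonal matrix, and let $Z\sim\N(0,I_d)$ be independent of $O$. Run the sampler on $A=O^TA_0O$ from $X=O^TA_0^{-1/2}Z$. With $w_j=Ov_j$, the numbers it learns are $w_i\cdot A_0w_l$ and $(A_0^{1/2}w_i)\cdot Z$. Let $\Pi$ be the projection onto the span of $A_0^{1/2}w_1,\dots,A_0^{1/2}w_k$.

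First condition on $Z$ and the seed. By translation equivariance, $v_j$ is then a function of $w_1,\dots,w_{j-1}$. By (F4), the frame $(w_1,\dots,w_k)$ is uniformly distributed and independent of $Z$. For a minimizing unit vector $\zeta$ in the definition of $\rho_k(A_0)$, it follows that
\begin{equation}\label{eq:sense}
\E(\zeta\cdot\Pi Z)^2\ =\ \E|\Pi\zeta|^2\ =\ \rho_k(A_0)\;.
\end{equation}

Next condition on $O$ and the seed. The sampler then observes adaptively chosen linear functionals of $Z$. Let $\mathcal G$ be generated by $O$, the seed, and all observations. Successive Gaussian conditioning gives $\E[Z\,|\,\mathcal G]=\Pi Z$.

The function $f(x)=\zeta\cdot A_0^{1/2}Ox$ has variance one under $\gamma_A$, and $f(X)=\zeta\cdot Z$. By translation equivariance, $\eta=f(X')-f(X)$ is $\mathcal G$-measurable. Invariance gives $\E f(X')^2=\E f(X)^2$, and hence, by \eqref{eq:sense},
\[ \E\eta^2\ =\ -2\,\E[\eta\,(\zeta\cdot Z)]\ =\ -2\,\E[\eta\,(\zeta\cdot\Pi Z)]\ \le\ 2\,(\E\eta^2)^{1/2}\rho_k(A_0)^{1/2}\;. \]
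Thus $\frac12\E[\eta^2\,|\,O]\le2\rho_k(A_0)$ for some $O$, which proves the first claim.

It remains to show that $\min_{\A_\kappa}\rho_k=\rho^\ast$. Let $A=\diag(\lambda_1,\dots,\lambda_d)$, and let $V$ be the range of a standard Gaussian matrix with rows $g_1,\dots,g_d\in\R^k$. By symmetry under sign changes, $\E\Pi_V$ is diagonal. As in the analysis of sketch-and-project methods \cite{DR}, the Sherman--Morrison formula gives
\[ (\Pi_V)_{ii}\ =\ \frac{\lambda_it_i}{1+\lambda_it_i}\;,\qquad t_i\ =\ g_i\cdot\Bigl(\sum_{j\ne i}\lambda_jg_jg_j^T\Bigr)^{-1}g_i\;. \]
Over $\A_\kappa$, this entry is smallest when $\lambda_i=1/\kappa$ and $\lambda_j=1$ for $j\ne i$. In that case, $t_i\sim\chi^2_k/\chi^2_{d-k}$ by (F3), which gives \eqref{eq:rho}.
\end{proof}

For fixed $d$, the ratio $\chi^2_k/\chi^2_{d-k}$ exceeds a large value $s$ with probability of order $s^{-(d-k)/2}$. As $\kappa\to\infty$, the rate $\rho^\ast$ is therefore of order $\kappa^{-1/2}$ if $k=d-1$, of order $\kappa^{-1}\log\kappa$ if $k=d-2$, and of order $\kappa^{-1}$ if $k\le d-3$. For $k=1$, these are the rates that \cite{BEO} obtained for one wide direction in dimensions two, three and four.

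For $d\ge8$ and $k\le d/2$, formula \eqref{eq:rho} gives
\[ \frac k{\kappa d}\ \le\ \rho^\ast\ \le\ \frac k{\kappa(d-k-2)}\ \le\ \frac{4k}{\kappa d}\;. \]
On the other hand, $k$ steps of ordinary Hit-and-Run have gap $1-(1-\rho_1(A))^k\ge k/(2\kappa d)$. Hence no translation equivariant reversible method that uses at most $d/2$ connected lines, or at most $d/2$ values of $U-U(x)$, per transition improves the worst-case rate of Hit-and-Run per line or value by more than a constant. Theorem \ref{thm:HR} gives no information when $d$ or more function values are allowed per transition, and we leave the sharp gap in that regime open.

\end{document}
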